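# IS THE LEAST ENTERED RULE POLYNOMIAL FOR MAXIMUM FLOW?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When ties go to the arc of least index, it is not. We construct maximum flow problems with $O(n)$ arcs on which the simplex method with Zadeh's least entered rule takes at least $2^n$ pivots. A simpler family does the same for Cunningham's least recently considered rule.

In both families the starting basis and the order of the arcs are part of the example. The networks are acyclic and have no parallel arcs. The capacities are powers of two with $O(n)$ bits, and all the pivots counted are nondegenerate.

The examples are made of logical gates, together with a small subnetwork whose arcs can be entered over and over without letting flow through. On networks made of gates alone, the least entered rule is polynomial however ties are broken.

## Introduction

In 1980, Zadeh [12] observed that the examples of Klee and Minty [9] and their successors all work by keeping some improving column waiting for an exponential time. He discussed three rules which forbid this. Two of them are treated here.

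**Least entered rule** (Zadeh): Among the improving variables, choose one that has entered the basis the fewest times.

**Least recently considered rule** (Cunningham [3]): Scan the variables in a fixed cyclic order, resuming after the last one entered, and choose the first improving one.

Zadeh hoped for a bound on his rule proportional to the number of rows times the number of columns. He announced maximum flow problems requiring about that many pivots. Cunningham's rule was designed for networks.

Friedmann [7] gave a subexponential lower bound for the least entered rule, and Disser, Friedmann and Hopp [4] gave an exponential one. Both use a tie-breaking rule devised for the construction. Zadeh [13] has disputed these constructions, and nothing below depends on them. Avis and Friedmann [2] gave an exponential bound for Cunningham's rule. All of these programs come from Markov decision processes with random transitions. Thomas [10] gave exponential bounds on abstract cubes, which are not known to be linear programs.

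We know of no earlier superpolynomial bound for either rule on any network flow problem. Maximum flow is a particularly simple case. Its matrix is totally unimodular, every improving arc has the same relative cost, and the rule of Goldfarb and Hao [8] needs at most (nodes) × (arcs) pivots.

We show that both rules can require $2^{\Omega(m)}$ pivots on maximum flow problems with $m$ arcs (Theorems 1 and 2). For the least entered rule, ties are broken by a fixed numbering of the arcs. The standard rule of largest relative cost cannot separate two improving arcs here, so the bound also holds when that rule is consulted before the numbering.

An improving arc can be kept waiting only if it has been entered as often as the arcs that overtake it. We therefore replace each slow arc of a binary counter by a path. The middle arcs of the path are entered and expelled in every round. The outer arcs earn their counts while the path points in the unprofitable direction. Finally, parallel copies of an arc share its count, which lets us impose fixed priorities.

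Counters of this kind go back to [9] and, in networks, to Zadeh [11]; see also Disser and Skutella [5]. The idea of letting idle variables catch up through harmless pivots is Friedmann's [7]. Fearnley and Savani [6] used logical gates, of a different kind, in the study of Dantzig's rule.

## Networks Built from Gates

Let $s$ be the source and $t$ the sink. Give the other $N$ nodes the distinct *weights* $1,2,4,\dots,2^{N-1}$, and declare each to be a *demand* node or a *supply* node. A demand node $v$ has a *terminal arc* $(v,t)$, and a supply node has a terminal arc $(s,v)$. The capacity of this arc is the weight of $v$. All other arcs are *inner* and have capacity $2^N$.

In every basis we consider, the terminal arcs are nonbasic and saturated, and the nonbasic inner arcs are empty. The basic arcs form a spanning forest of two trees, rooted at $s$ and $t$. The *value* of a node is its simplex multiplier: 1 in the tree of $s$, and 0 in the tree of $t$. We use the same letter for a node and its value. A terminal arc is never improving. An inner arc is improving exactly when it leads from a 1 to a 0.

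**Lemma 1.** Suppose that each arc of the forest points away from its root if the heaviest node below it is a demand node, and toward its root otherwise. Then the forest is a nondegenerate feasible basis. If two such forests differ by exchanging one arc for an improving arc $e$, then entering $e$ leads from one to the other, with no tie in the ratio test.

*Proof.* The flow on a basic arc is the signed sum of the weights below it. The heaviest term determines the sign, so the flow lies strictly between 0 and $2^N$. Two nondegenerate feasible bases that differ in one exchange are the two ends of an edge. ⊠

A *gate* $\mathrm{OR}(w_1,\dots,w_k)$ is a demand node $v$ with arcs $(w_i,v)$. A gate $\mathrm{AND}(w_1,\dots,w_k)$ is a supply node $v$ with arcs $(v,w_i)$. The *inputs* $w_i$ must be heavier than $v$. The two heaviest nodes are the constants $\mathbf 1=\mathrm{OR}(s)$ and $\mathbf 0=\mathrm{AND}(t)$.

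Let each gate *select* one input, and make the corresponding arc basic. Lemma 1 applies, and each gate has the value of its selected input. An arc of an OR gate is improving when the gate is 0 and that input is 1. Entering the arc changes the selection and raises the gate. AND gates behave dually. If no arc of a gate is improving, its value is the OR, or the AND, of its inputs.

## The Klee-Minty Construction as a Circuit

Put $v_{n+1}=\mathbf 1$ and $\bar v_{n+1}=\mathbf 0$, and for $j=n,\dots,0$ put

$$v_j=\mathrm{OR}(v_{j+1},\bar v_{j+1}),\qquad \bar v_j=\mathrm{AND}(v_{j+1},\bar v_{j+1}).\tag{1}$$

Call level $j$ *set* if $(v_j,\bar v_j)=(1,0)$ and *unset* if $(v_j,\bar v_j)=(0,1)$. Two pivots set the lowest unset level. They exchange the values of its two gates, and so unset all the levels below it. Thus (1) is a binary counter.

This is a deformed product in the spirit of [1, 12]. Zadeh expected his rule to resist such products, and for networks of gates he was right.

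**Assertion 1.** On a network of $N$ gates with $m$ arcs, started from any selection, the least entered rule takes at most $mN$ pivots, however ties are broken.

*Proof.* Let $v$ be the heaviest gate with an improving arc $e$. No heavier gate ever pivots or changes value again. So $e$ remains improving until $v$ pivots, and after that $v$ never pivots again. Meanwhile only arcs whose count is at most that of $e$ are entered, so the largest count grows by at most one. This happens at most $N$ times. ⊠

## Delaying an Arc

Let $(u,u')$ be the arc between a gate and one of its inputs. We may replace it by a *line*, of which that gate is the *owner*.

```
                h     g     g'     h'
      u --> a ---> b ---> p ---> b' ---> a' --> u'
                          |
                          v
                    z --> q
```

Here $p$ is a supply node, $q$ is a demand node, and $z$ is a gate called the *control*. In a *short* line, $b=u$ and $b'=u'$, and the nodes $a,a'$ are absent. In a *long* line there are four *guards*,

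$$a=\mathrm{OR}(u,\alpha_1,\alpha_2),\quad b=\mathrm{OR}(a,\beta_1,\beta_2),\quad a'=\mathrm{AND}(u',\alpha_1',\alpha_2'),\quad b'=\mathrm{AND}(a',\beta_1',\beta_2').$$

The $\alpha$'s and $\beta$'s are gates called *signals*. The new nodes of the lines are lighter than all other nodes. Within a line their weights decrease in the order $a,b,a',b',q,p$.

A line is *armed* if every guard selects its first input; a short line is always armed. A long line is *disarmed* if $b$ and $b'$ both select signals.

If the owner selects the input in question, the line is *closed*. The whole path from $u$ to $u'$ is then basic, and $q$ selects $z$ or $p$. Otherwise the line is *open*. The guards then select any inputs, and the middle is in one of the three states of Table 1.

| State | Basic arcs | Entering arc | Improving when | Result |
|---|---|---|---|---|
| idle | $(z,q),(p,q)$ | $g$ | $b=1,\ z=0$ | left |
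| | | $g'$ | $z=1,\ b'=0$ | right |
| left | $g,\ (p,q)$ | $(z,q)$ | $z=1,\ b=0$ | idle |
| | | $g'$ | $b=1,\ b'=0$ | *through pivot* |
| right | $g',\ (z,q)$ | $(p,q)$ | $b'=1,\ z=0$ | idle |
| | | $g$ | $b=1,\ b'=0$ | *through pivot* |

Table 1: The middle of an open line.

A forest of this form is a *configuration*. An open line is *active* if $(u,u')=(1,0)$, *reverse* if $(u,u')=(0,1)$, and *neutral* otherwise.

**Lemma 2.** Every configuration is a nondegenerate feasible basis. The following pivots lead from one configuration to another.

(i) A gate that neither owns nor guards a closed line changes its selection by entering one of its arcs. In a closed line, $q$ does the same as $\mathrm{OR}(z,p)$.

(ii) An arc of Table 1 enters and leads to the state idle, left or right.

(iii) The arc $g'$ enters in an armed line that is left. This closes the line, and the owner's old selection is dropped. If the old selection used a line, that line opens and is left or right.

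*Proof.* Each gate other than a guard of a closed line is the heaviest node of its subtree. The heaviest node below any path arc of a closed line is the owner, and the path is directed like the arc it replaces. In the idle and left states $p$ and $q$ hang together, and $q$ is the heavier. In the right state they are separate leaves. So Lemma 1 applies.

Each listed move exchanges a single arc. When a line opens, $g'$ leaves if $q$ selects $p$, and $g$ leaves if $q$ selects $z$. ⊠

We shall also use parallel copies of inner arcs. A copy of a basic arc is never improving, and the copies of a nonbasic arc are improving together. So copies affect only the choice made by the pivot rule.

Parallel arcs can be removed at the end. Subdivide each copy $(w,w')$ by a new demand node $r$, lighter than all the old nodes, and keep $(w,r)$ basic. Lemma 1 still applies, and $(r,w')$ behaves exactly as $(w,w')$ did.

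Our networks are acyclic. For gates alone, list the AND gates from light to heavy and then the OR gates from heavy to light; every arc between gates goes forward. A line subdivides an arc. No directed cycle can use $q$, which has no outgoing inner arc. Nor can it use a signal, since each signal defined below will have only outgoing or only incoming inner arcs.

## Fooling the Least Recently Considered Rule

**Theorem 1.** For every $n\ge1$ there is a maximum flow problem with $O(n)$ arcs, together with a starting basis and a cyclic order of the arcs, on which the least recently considered rule makes at least $2^n$ nondegenerate pivots. The network is acyclic, has no parallel arcs, and has capacities that are powers of two with $O(n)$ bits.

*Proof.* In (1), replace the arcs of levels $1,\dots,n$ by short lines. Add the gates

$$d_1=\mathbf 0,\qquad d_{j+1}=\mathrm{OR}(d_j,\bar v_j),\qquad z_j=\mathrm{AND}(v_0,d_j),\qquad z_j^*=\mathrm{AND}(\bar v_0,d_j).$$

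The lines of $v_j$ have control $z_j$, and those of $\bar v_j$ have control $z_j^*$. The open lines of an unset level are active, and those of a set level are reverse.

Let $W$ list the arcs of $d_2,\dots,d_n$, then those of the controls, then the arcs into the nodes $q$. Scanning $W$ gives the $d_j$ and the controls their logical values. Let $G$ and $G'$ list the arcs $g$ and $g'$ of the lines of $v_1,\dots,v_n$, in increasing order of level. Define $\bar G$ and $\bar G'$ in the same way for $\bar v_1,\dots,\bar v_n$. Let $K$ list the arcs of level 0. The cyclic order is

$$W,\ \bar G,\ K,\ W,\ G,\ \bar G',\ G',$$

where the second $W$ consists of parallel copies. The remaining arcs are never improving and may go anywhere.

Start with all levels unset and all open lines idle. We claim that at the start of every pass, level 0 is unset and every active line is idle, except that at level 1 it may be left. Let $J\ge1$ be the lowest unset level above level 0. The pass runs as follows.

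1. After $W$, all $z_j$ are 0, and $z_j^*=1$ exactly for $j>J$. For $j>J$ we have $d_j=1$, so $z_j$ selects $v_0$. The list $\bar G$ leaves the active line of $\bar v_J$ in the left state and changes nothing else.

2. $K$ sets level 0. After the second $W$, all $z_j^*$ are 0, and $z_j=1$ exactly for $j>J$. No $z_j$ with $j>J$ has changed its selection. The list $G$ leaves the active line of $v_J$ in the left state and changes nothing else.

3. In $\bar G'$, the reverse lines have $u'=1$ when scanned, and the active lines above $J$ have $p=0$. So the only pivot closes the active line of $\bar v_J$. Now $v_J=\bar v_J=0$. Hence all lower levels are 0, and so are $d_j$ and $z_j$ for $j\le J$.

4. In $G'$, the open lines below $J$ have $p=0$. The active line of $v_J$ closes, which sets level $J$ and unsets all lower levels. In particular $v_0=0$, so the active lines above $J$ still have $p=z_j=0$. The other open lines still to be scanned are reverse. Nothing else enters.

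In each pass every control is 0 during one of the scans of $W$, so a reverse line does not stay right. A line of level $j\ge2$ that has just opened is reverse in the next pass, in which level 1 is unset. Its control then takes both values, so the line becomes idle. It stays idle until it is active again. This proves the claim.

Levels $1,\dots,n$ therefore count through $2^n-1$ passes, each containing at least four pivots. ⊠

## A Counter with Rest Periods

The least entered rule is harder to fool, because it takes an arc of low count whenever that arc is improving. We need a counter whose lines spend a fixed fraction of the time reverse, from the very beginning. We obtain one by bringing the levels into use one at a time.

Put $y_0=v_{n+1}=\mathbf 1$ and $\bar y_0=\bar v_{n+1}=\mathbf 0$. For $j=1,\dots,n$ define

$$x_j=\mathrm{OR}(\bar y_{j-1},[y_{j-1}]),\qquad y_j=\mathrm{AND}(y_{j-1},x_j),$$
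$$w_j=\mathrm{AND}(y_j,v_{j+1}),\qquad v_j=\mathrm{OR}(\bar y_j,[w_j],[\bar v_{j+1}]).$$

A bracketed input is connected by a long line of *index* $j$. The other arcs are called *plain*. Each gate has a barred dual, obtained by exchanging OR with AND and barred inputs with unbarred ones. Weights decrease in the order

$$x_1,\bar x_1,y_1,\bar y_1,\ \dots,\ x_n,\bar x_n,y_n,\bar y_n,\quad w_n,\bar w_n,v_n,\bar v_n,\ \dots,\ w_1,\bar w_1,v_1,\bar v_1 .$$

For $1\le\tau<2^{n+1}$, *state* $\tau$ is defined by the first row of Table 2, where $\ell=2^{j-1}$ and $i=\lfloor\tau/\ell\rfloor$. Barred gates make the dual selections. They have the complementary values, and their lines have the same modes.

| $i$ (with $k\ge1$) | 0 | 1 | 2 | 3 | $4k$ | $4k+1$ | $4k+2$ | $4k+3$ |
|---|---|---|---|---|---|---|---|---|
| inputs selected by $x_j,y_j,w_j,v_j$ | 1111 | 1211 | 2211 | 2212 | 2222 | 2223 | 2223 | 2222 |
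| values of $x_j,y_j,w_j,v_j$ | 1001 | 0001 | 1110 | 1111 | 1100 | 1101 | 1110 | 1111 |
| line $(y_{j-1},x_j)$ | R | A | C | C | C | C | C | C |
| line $(w_j,v_j)$ | R | R | A | C | C | R | A | C |
| line $(\bar v_{j+1},v_j)$ | R | R | N | R | A | C | C | R |

Table 2: State $\tau$. The modes are active, closed, neutral and reverse.

The other rows follow by induction in order of weight. Indeed $y_{j-1}=1$ exactly when $i\ge1$, and $v_{j+1}=0$ exactly when $i\ge 4$ and $i\equiv0,1 \pmod 4$. No plain arc is improving in state $\tau$. Note that $v_1$ is the parity of $\tau$.

Let $c_j=v_1\wedge\dots\wedge v_{j-1}$. Call a line of index $j$ *ripe* in state $\tau$ if it is active and $c_j=1$. To *settle* the counter is to enter improving plain arcs, always for the heaviest possible gate, until none remains.

**Lemma 3.** Let $\tau\le2^{n+1}-2$. In state $\tau$ exactly two lines are ripe: one owned by an OR gate $o$, and its dual, owned by $\bar o$. Close the first and settle, reaching the *half-way state*. Then close the second and settle.

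(a) The result is state $\tau+1$.

(b) In the half-way state $v_1=\bar v_1=1$, and every active line was active in state $\tau$. The ends of the second line do not change value before it is closed.

(c) At most three plain arcs are entered, and each is basic in all later states.

*Proof.* If a line of index $j$ is active, then $\tau\ge\ell$, so $v_1,\dots,v_{j-1}$ are the last binary digits of $\tau$. Hence $c_j=1$ means that $\ell$ divides $\tau+1$. By Table 2, a line of $x_j$ is ripe exactly when $\tau+1=2^j$. A line of $v_j$ is ripe exactly when $(\tau+1)/\ell$ is odd and at least 3. Exactly one of these cases occurs.

Suppose $o=v_j$. All counter gates lighter than $\bar o$ hang below $o$ or $\bar o$. So they are all 1 after the first closing, and no plain arc is improving. The second closing gives the selections of state $\tau+1$.

Suppose $o=x_j$. After the first closing, $y_k,\bar y_k,w_k,\bar w_k,v_k,\bar v_k$ for $k\ge j$ and $x_k,\bar x_k$ for $k>j$ hang below $o$ or $\bar o$, and are 1. If $j>1$, the heaviest gate with an improving plain arc is $\bar w_{j-1}$, which now selects $\bar v_j$. All counter gates lighter than $\bar o$ are then 1.

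After the second closing, the selections differ from state $\tau+1$ only at $y_{j+1}$, $\bar y_{j+1}$ and $w_{j-1}$, where these exist. Each in turn is the heaviest gate with an improving plain arc, and changes to its second input.

In both cases, at the half-way state all counter gates lighter than $\bar o$ are 1, and so are all inputs of the AND gates among them. None of their lines is active, and neither is a line of $o$. The gate $\bar o$ and the gates heavier than $o$ have not changed. This gives (b), and (c) is read from Table 2. ⊠

## The Clock and the Signals

Take two copies of the counter, numbered 0 and 1. We use them to run a fixed program once in each step from $\tau$ to $\tau+1$.

For $i=0,\dots,114$, add the *clock gates*

$$\kappa_i=\mathrm{OR}(v_1,\bar v_1),\qquad \bar\kappa_i=\mathrm{AND}(v_1,\bar v_1),$$

with inputs from copy $i \bmod 2$. A pair is *unfired* if its values are $(0,1)$. Each of its gates then has one improving arc, and entering that arc *fires* the gate. When the copy advances one state, its fired pairs become unfired.

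Add the *phase gates*

$$\varphi_0=\mathrm{OR}(\bar\kappa_1,\kappa_{113}),\qquad \varphi_i=\mathrm{AND}(\kappa_{i-1},\kappa_i,\bar\kappa_{i+1},\bar\kappa_{i+2})\quad(1\le i\le112).$$

Suppose the clock fires in the order $\kappa_0,\bar\kappa_0,\kappa_1,\bar\kappa_1,\dots$. Then the logical values of the phase gates pass through $\varphi_0,\varphi_1,\dots,\varphi_{112},\varphi_0$. Each rises just before its predecessor falls.

Now suppose the clock has fired and the copies advance one after the other. The pairs of a copy pass together through $(1,0)$, $(1,1)$ and $(0,1)$. So $\varphi_0$ remains 1. The other phases remain 0, since they would require both copies to be half-way at once.

Each line has nine *settings*, one for its control and one for each signal. They are changed by the instructions of Table 3.

| Routine | Instructions |
|---|---|
| CLEAR | $z:=1;\ \ \beta_2:=1;\ \ \beta_1:=0;\ \ \beta_1:=u;\ \ \beta_2:=0$ |
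| PREPARE | $\alpha_1:=1;\ \ \alpha_1:=0;\ \ \alpha_2:=1;\ \ \alpha_2:=0;\ \ \beta_1:=u\wedge\bar c_j;\ \ \beta_1:=u$ |
| OFFER | $z:=1;\ \ \beta_1:=1;\ \ z:=0$ |

Table 3: Routines for a line of index $j$. To obtain the primed routines, prime the signals, exchange 0 and 1, and replace $u$ by $u'$ and $u\wedge\bar c_j$ by $u'\vee c_j$.

The *program* is one empty instruction followed by four *cycles*, each of which is

$$\text{CLEAR}',\ \text{PREPARE},\ \text{PREPARE}',\ \text{OFFER},\ \text{CLEAR},\ \text{OFFER}'.$$

There are 113 instructions, read cyclically. Phase $i$ has the settings in force after the $i$-th instruction, and phase 0 has those in force after the last.

Let $E_i$ be the expression to which a given setting is equal in phase $i$. Build $F=\bigvee_i(\varphi_i\wedge E_i)$ from gates. For the control take $z=F$. For an unprimed signal take $\mathrm{AND}(\lambda,F)$, and for a primed signal take $\mathrm{OR}(\mu,F)$, where

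$$\lambda=\mathrm{OR}(u,u'),\qquad \mu=\mathrm{AND}(u,u').$$

The $c_j$ and $\bar c_j$ are supplied in each copy by $c_1=\mathbf 1$, $c_{j+1}=\mathrm{AND}(c_j,v_j)$ and the dual chain. All gates of this section other than the clock gates are called *auxiliary*. Give the new gates weights between those of the counters and those of the lines, with every gate lighter than its inputs. The network has $O(n)$ arcs.

An instruction changes only one setting of each line. So while two phases overlap, the values of the $F$'s of a line are those of one of the two phases.

**The starting basis.** Both counters are in state 1, the clock is unfired, and the auxiliary gates have their logical values. Every line is idle, and its guards $a,b,a',b'$ select $u,\beta_1,u',\beta_1'$.

## Orderly Runs

Divide the arcs that can be improving into five classes.

- Class 0: the plain arcs of the counters.
- Class 1: the arcs of auxiliary gates, the arcs into the nodes $q$, and the arcs $(u,a)$ and $(a',u')$.
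- Class 2: the arcs between guards and signals.
- Class 3: the arcs $h$ and $h'$.
- Class 4: the arcs $g$ and $g'$, and the arcs of the clock gates.

Class 4 is divided into *items*. Each $g$ and each $g'$ is an item, and the two arcs of a clock gate form one item. The *date* of an item is one more than the number of times it has been entered.

The items are given *places* in a list. The clock gates come first, in the order $\kappa_0,\bar\kappa_0,\kappa_1,\dots$. All the arcs $g$ are inserted immediately after $\bar\kappa_{i^*}$, where phase $i^*$ follows the last instruction of the fourth OFFER. The arcs $g'$ come last, in four groups: the lines of OR gates in copy 0, those of AND gates in copy 0, and then the same for copy 1.

Call a run *orderly* if every pivot takes an improving arc from the lowest class that has one, subject to two conditions. In class 0 it takes an arc of the heaviest possible gate. In class 4 it takes the item with the lexicographically least (date, place). The choices within classes 1, 2 and 3 are free.

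A moment is *quiet* if no arc of classes 0–3 is improving. Class 4 pivots are made only at quiet moments. The following facts hold in an orderly run as long as the phases behave as described above.

**(F1)** *No class 2 arc of a closed line is entered.* When classes 0 and 1 are exhausted, the unprimed signals are at most $u\vee u'$ and the primed signals are at least $u\wedge u'$. All the guards of a closed line have the value $u=u'$.

**(F2)** *At a quiet moment, an open line has $(b,b')=(1,0)$ if and only if it is active.* Here $b$ is the OR of $u$ and the unprimed signals, and $b'$ is the AND of $u'$ and the primed signals. In every phase, either all the unprimed signals are at most $u$, or all the primed signals are at least $u'$. In the first case $b=u$ and $b'\ge u\wedge u'$, which gives the claim. The second case is dual. In particular, only active lines admit through pivots.

**(F3)** *The arc $h$ is entered only during PREPARE, and in an active line only if the line is ripe.* When $h$ enters, classes 0–2 are exhausted. So $u\vee\alpha_1\vee\alpha_2=1$ and $\beta_1=\beta_2=0$, and the claim is read from Table 3. The same holds for $h'$ and PREPARE′.

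**(F4)** *If a line is active or reverse and $b$ selects a signal when CLEAR begins, then the line is not left when CLEAR ends.* At the beginning $\beta_1=1$ and $\beta_2=0$, so $b$ selects $\beta_1$. After $\beta_1:=0$, class 1 is exhausted before $b$ can change its selection. At that time $z=1$ and $b=0$, so the line is not left. It cannot become left while $z=1$. Dually, CLEAR′ ensures that the line is not right.

*Round* $\tau$ begins with the $\tau$-th firing of $\kappa_0$.

**Lemma 4.** Every orderly run from the starting basis completes rounds $1,\dots,2^{n+1}-2$, using only the pivots of Lemma 2. At the start of round $\tau$:

(a) both counters are in state $\tau$, and the clock gates are unfired and have date $\tau$;

(b) every item has date at most $\tau$;

(c) every active line is disarmed and is not left, and its $g$ and $g'$ have date $\tau$.

*Proof.* The starting basis is quiet and satisfies (a)–(c), and the first pivot fires $\kappa_0$. Assume the lemma up to the start of round $\tau$.

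*Step 1: the clock.* Until all the clock gates have fired, the next one in the list is improving and has date $\tau$. So they fire in order. In the meantime another item enters only if its (date, place) is less than that of the next clock gate. By (F2) and Step 2 below, no through pivot occurs in this period. Thus the counters stay in state $\tau$, and the signals follow the program. The other pivots are nondegenerate and so finite in number, and a quiet moment follows each instruction.

*Step 2: active lines.* The arc $g$ cannot enter before its place is reached, and $g'$ cannot enter until the clock has finished. By (F4), the first CLEAR′ makes the line idle.

Suppose the line is ripe. After $\beta_1:=u\wedge\bar c_j$ all the unprimed signals are 0. So at the next quiet moment $b$ selects $a$ and $a$ selects $u$. The dual happens in PREPARE′, and the line is armed. It stays armed while $u$ and $u'$ keep their values. A line that is not ripe stays disarmed, by (F3).

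When the place of $g$ is reached, $z=0$ and $b=1$. So $g$ enters, and its date becomes $\tau+1$. A ripe line now stays left. Any other active line is made idle by the last CLEAR.

*Step 3: reverse lines.* Here $\lambda=1$ and $\mu=0$, so the signals equal their settings. At the quiet moments of each cycle, $a$ must select $\alpha_1$ and later $\alpha_2$. Likewise $b$ must select $a$, then $\beta_1$, then $\beta_2$. The primed guards behave dually. Hence every class 2 and class 3 arc of the line is entered in this round. After the last cycle the line is disarmed.

Consider an OFFER. After its first instruction $z=1$ and $b=0$, so the line is not left. After its last instruction $z=0$ and $b=b'=1$. So at the next quiet moment the line is idle and $g$ is improving. Therefore $g$ enters if its date is less than $\tau$. In the fourth OFFER it also enters if its date is $\tau$. Dually, $g'$ enters in each OFFER′ that finds its date less than $\tau$.

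*Step 4: catching up.* For $g$ or $g'$, let $\delta$ be the round number minus the date at the start of the round. In any round $\delta$ grows by at most 1. In a reverse round, Step 3 shows that $\delta$ is replaced by at most $\max(1,\delta-2)$.

Consider a line that is reverse in state $\tau$ and active in state $\tau+1$. If it has been reverse from the beginning, then $\delta\le1$. Otherwise Table 2 shows that round $\tau$ is the last of $\ell$ reverse rounds. These were preceded by $2\ell$ closed rounds or by $\ell$ neutral rounds, and in either case $\delta\le1$ when those began. So $\delta\le 2\ell+1$ in the first of the reverse rounds, and $\delta\le3$ in round $\tau$.

The first three cycles therefore bring both dates up to $\tau$. Then $g$ enters in the fourth OFFER. The following CLEAR ensures that the line is not left, and the first instruction of OFFER′ ensures that it is not right.

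Call a line *live* if it is active in state $\tau$ or in state $\tau+1$. By Table 2, a live line is active or reverse in state $\tau$. We have shown that when the clock finishes, every live line has $g$ of date $\tau+1$ and $g'$ of date $\tau$. The four ripe lines are armed and left. The other live lines are disarmed and idle.

*Step 5: the closings.* The arc $g'$ of each ripe line is improving until it enters, by Lemma 3(b). So the four ripe lines close in the order of the list. The class 0 pivots after each closing are those of Lemma 3. The copies advance one after the other, so the phase remains 0, and by (F3) no $h$ or $h'$ enters.

After the fourth closing the clock is unfired and has date $\tau+1$. Since $\kappa_0$ has the first place, no item of date $\tau+1$ enters before $\kappa_0$ fires again. This gives (a) and (b).

No other through pivot occurs in this period. By (F2) and Lemma 3(b), it would have to be in a live line that is not ripe. Such a line is not left, and its $g$ has date $\tau+1$.

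Finally, consider a line that is active in state $\tau+1$, just before $\kappa_0$ fires. It is disarmed and is not left, and $z=1$, $b'=0$. If it is right, then $g'$ has entered since the clock finished. If it is idle, then $g'$ is improving, and would precede $\kappa_0$ if its date were still $\tau$. In both cases $g'$ has date $\tau+1$. This gives (c). ⊠

The lines of $x_j$ and $\bar x_j$ are closed in every state from $2^j$ on. Call them *retired* from round $2^j+1$ on.

**Lemma 5.** There is an integer $C\ge1$, independent of $n$, such that at every moment of round $\tau\le 2^{n+1}-2$ of an orderly run:

(a) an improving arc of class 0 has never been entered;

(b) each arc of class 1, 2 or 3 has been entered at most $C\tau$ times;

(c) each arc of class 2 or 3, and each item, has been entered at least $\tau/4-2$ times, unless it belongs to a retired line;

(d) no arc of class 2, 3 or 4 in a retired line is improving.

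*Proof.* (a) By Lemma 3, a plain arc that enters never leaves.

(b) So far there have been $O(\tau)$ firings, closings and class 0 pivots. Counter gates and clock gates change value only at these pivots. A gate $c_j$ can rise only at one of these pivots, because a pivot at a gate $c_k$ can only lower values. So $c_j$ changes $O(\tau)$ times, and dually so does $\bar c_j$.

An OR gate falls only when one of its inputs falls, and each entry of one of its arcs raises it. So its changes and its entries are bounded by one plus twice the total number of changes of its inputs. The same holds for AND gates. The remaining auxiliary gates and the guards have bounded depth and a bounded number of inputs above the gates already treated. So their arcs are entered $O(\tau)$ times.

It remains to consider the arcs into $q$. In an open line, each such entry restores the idle state. It can be charged to an entry of $g$ or $g'$, or to an opening, and there are $O(\tau)$ of these in the line. In a closed line, $q$ is an OR gate whose inputs have the values of $z$ and $u$.

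(c) By Table 2, a line that is not retired has been reverse in at least $\tau/4-1$ of the rounds before $\tau$. Step 3 gives the bound for classes 2 and 3. In a reverse round $\sigma$, each of $g$ and $g'$ either enters or already has date $\sigma$. So its date is at least the number of completed reverse rounds. A clock gate has been entered at least $\tau-1$ times.

(d) Consider the line of $x_j$; the other case is dual. From state $2^j$ on, its path is basic and has the constant value 1. So $\mu$ is constantly 1, and the only arcs in question are those leading to primed signals.

During round $2^j$, the gate $F$ of each primed signal is 0 at some quiet moment. The signal then selects $\mu$. It never falls again, so no arc into it is ever improving. ⊠

## Fooling the Least Entered Rule

**Theorem 2.** For every $n\ge1$ there is a maximum flow problem with $O(n)$ arcs, together with a starting basis and a numbering of the arcs, on which the least entered rule, with ties broken by least index, makes at least $2^n$ nondegenerate pivots. The network is acyclic, has no parallel arcs, and has capacities that are powers of two with $O(n)$ bits.

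*Proof.* Put $M_4=2$, and $M_k=100\,C\,M_{k+1}$ for $k=3,2,1$. Replace each arc of class $k\in\{1,2,3\}$ by $M_k$ parallel copies. Replace each $g$ and each $g'$ by two copies.

Every item now has a first and a second arc. For a clock gate, the first arc is the one that is nonbasic at the start.

Number the arcs class by class, beginning with class 0. Within class 0, heavier gates come first. Within class 4, take the first arcs of all items in order of place, and then the second arcs in order of place. The arcs in no class may be numbered last. All counts start at zero.

The rule uses the copies of an arc in rotation. So if an arc with $M$ copies has been entered $e$ times in all, the least count among its copies is $\lfloor e/M\rfloor$. The two arcs of a clock gate also alternate. Hence an item entered $e$ times offers an arc of count $\lfloor e/2\rfloor$, which is a first arc exactly when $e$ is even. Comparing items by (count, index) is therefore the same as comparing them by (date, place).

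We show by induction that the run is orderly through round $2^{n+1}-2$. Suppose it has been orderly up to some moment of round $\tau$. It can be continued as an orderly run, so Lemma 5 applies at that moment.

If a class 0 arc is improving, it has count zero by (a). The rule then takes one belonging to the heaviest possible gate.

Otherwise, compare an improving arc of class $k\in\{1,2,3\}$ with an improving arc of a higher class. By (b), (c) and (d), their least counts are respectively

$$\text{at most }\ \Big\lfloor \frac{\tau}{100M_{k+1}}\Big\rfloor\qquad\text{and at least }\ \max\Big(0,\Big\lfloor\frac{\tau/4-2}{M_{k+1}}\Big\rfloor\Big).$$

If $\tau<100M_{k+1}$, the first bound is zero. If not, the second is at least $\tau/(4M_{k+1})-2$, which exceeds the first. Ties go to the lower class, so the next pivot is orderly.

By Lemma 4 the run completes $2^{n+1}-2\ge2^n$ rounds, and by Lemma 2 all their pivots are nondegenerate. The $M_k$ are constants, so there are $O(n)$ arcs. Subdividing the copies as described earlier removes the parallel arcs and leaves $O(n)$ nodes. The capacities therefore have $O(n)$ bits. ⊠

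No choice of leaving arc arises in these pivots, so both theorems hold for every leaving rule. They apply in particular to minimum cost flow problems with costs 0 and $-1$, and to totally unimodular programs. Exponentially large capacities are unavoidable, since with integral data each nondegenerate pivot adds at least one unit of flow.

## What Remains

The constants hidden in Theorem 2 are very large, and no attempt has been made to reduce them. Both theorems use a prescribed starting basis and a prescribed order of the arcs. We have not treated a start from the zero flow, or ties broken at random or by greatest improvement.

The third rule discussed in [12], Johnson's least recently basic rule, is also not covered. Under that rule the arcs $h$ would have to have been basic recently, and it would not be enough that they had been entered often.
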